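# Differentiable Structure Learning for General Discrete Data: Exact Recovery and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Aragam (2025) proved that a differentiable program identifies the sparsest DAGs of a strictly positive binary distribution, in the population limit and for unspecified tuning parameters. We prove a finite-sample version with explicit tuning, for any finite alphabet and without positivity. For $p$ variables with bounded alphabet and in-degree, the program returns exactly the set of sparsest DAGs from $O(p\log p/\Delta)$ samples, where $\Delta$ is a separation that is positive for every distribution. Under a local strong faithfulness condition with margin $\kappa$, it needs only $O(\log p/\kappa)$ samples, which is optimal. We also determine the minimax sample complexity under separation alone: it is $\Theta(p/\Delta)$ for every sufficiently large fixed in-degree. The lower bound holds even for positive, faithful, binary distributions.

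## 1 Introduction

A directed acyclic graph (DAG) records how a joint distribution factorizes, and structure learning asks for such a graph given samples. Many DAGs fit the same distribution, so a common target is the set of those with the fewest edges (Raskutti and Uhler, 2018). Differentiable methods search for them by minimizing a penalized likelihood under a smooth acyclicity constraint (Zheng et al., 2018).

Deng and Aragam (2025) extended this approach to binary data with interactions of all orders. Their Theorem 3 says that, for a strictly positive distribution, some choice of tuning parameters makes the population minimizers coincide with the sparsest representations. It gives neither a sample size nor a tuning rule. Positivity also excludes deterministic relations, including those created by encoding a categorical variable with indicators. The finite-sample theory that followed (Deng, Lee and Aragam, 2026) covers first-order generalized linear models and requires $n\gtrsim p^4\log n$ in the logistic case.

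We analyze the general program at finite $n$ and compare it with the best possible estimator. With the alphabet and the in-degree bound held fixed, our contributions are these.

1. The program recovers the entire set of sparsest DAGs from $O(p\log p/\Delta)$ samples (Theorem 1). No positivity, faithfulness or lower bound on the coefficients is assumed. The theorem of Deng and Aragam follows with explicit tuning (Corollary 1).
2. Under strong faithfulness along paths of at most two edges, the same program recovers the Markov equivalence class from $O(\log p/\kappa)$ samples (Theorem 2). This rate is optimal.
3. Under separation alone, the minimax sample complexity is $\Theta(p/\Delta)$ once the in-degree bound exceeds an absolute constant (Theorem 3). Theorem 1 is therefore within a factor $\log p$ of optimal.

## 2 Related work

**Traditional structure learning for discrete data.** Friedman and Yakhini (1996) and Zuk et al. (2006) gave early sample bounds for likelihood scores. Brenner and Sontag (2013) obtained bounds polynomial in $p$ for a modified score, assuming a perfect map. The lower bounds of Ghoshal and Honorio (2017) grow logarithmically in $p$ for sparse graphs. Gao, Wang and Aragam (2025) found the optimal logarithmic rate for poly-forests under strong tree-faithfulness, using independence tests. We know of no earlier lower bound linear in $p$ for networks of bounded in-degree and constant separation.

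**High-dimensional Gaussian models.** Strong faithfulness gives consistency of the PC algorithm (Kalisch and Bühlmann, 2007) and of greedy search (Nandy et al., 2018). Global scores were analyzed by van de Geer and Bühlmann (2013), Aragam et al. (2019) and Zhou and Chang (2023), under conditions on the regressions associated with all orderings. Theorem 2 needs a condition on the true graph only.

**Continuous DAG learning.** The quasi-MCP score is due to Deng et al. (2024). Asiaee et al. (2026) prove its consistency in Gaussian models with confounding, and Wu et al. (2026) certify features of the population optimum of a fixed score. The closest finite-sample result is that of Deng, Lee and Aragam (2026). They assume lower bounds on the Fisher information, the nonzero coefficients and a likelihood gap. They show that global minimizers have a correct order and small coefficient error. Their theorem allows dense graphs and count data, so ours does not contain it. Ours allows arbitrary interactions and zero probabilities, and recovers the graphs exactly.

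## 3 Preliminaries

Let $V=[p]$ and let $X\in\{0,\dots,q-1\}^p$ have law $P$, where $p,q\ge2$. We observe independent copies $X^{(1)},\dots,X^{(n)}$. Likelihood ratios are evaluated only on the support of $P$. The letters $c,C$ denote positive absolute constants.

A DAG $G$ has $s_G$ edges and parent sets $\mathrm{PA}(j)$. Let $\mathcal P(G)$ be the set of laws of the form $\prod_jQ_j(x_j\mid x_{\mathrm{PA}(j)})$. Let $P_G\in\mathcal P(G)$ be obtained by using the conditionals of $P$, defined arbitrarily on null configurations. We call $G$ *Markov* for $P$ if $P\in\mathcal P(G)$. Equivalently, in a fixed topological order, each variable is independent of its predecessors given its parents. The Markov equivalence class $\mathcal M(G)$ consists of the DAGs with the same skeleton and v-structures as $G$. All its members have the same set $\mathcal P(G)$ (Verma and Pearl, 1990).

Fix $1\le d\le p-1$ and let $\mathbb D_d$ be the set of DAGs with in-degree at most $d$. We assume that some member of $\mathbb D_d$ is Markov for $P$. For $d=p-1$ this is no restriction.

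## 4 General discrete data: Quantifying identifiability

### 4.1 Minimal equivalence class

Let $s_*$ be the least number of edges of a Markov DAG in $\mathbb D_d$, and let $\mathcal E_{\min}(P)$ be the set of Markov DAGs in $\mathbb D_d$ with $s_*$ edges. This set may contain several Markov equivalence classes. The sparsest Markov representation (SMR) assumption, which is weaker than faithfulness, says that the sparsest Markov DAG is unique up to equivalence.

### 4.2 Separation

Call $G\in\mathbb D_d\setminus\mathcal E_{\min}(P)$ a *competitor* if $s_G\le s_*$, and put $r_G=s_*-s_G+1$.

**Definition 1.** The *separation* of $P$ is
$$
\Delta(P)=\min_{G\text{ competitor}}\ \min_{Q\in\mathcal P(G)}\ -\log \mathbb E_P\Big[\big(Q(X)/P(X)\big)^{1/(2r_G)}\Big],
$$
with $\min\emptyset=\infty$.

When $r_G=1$, the inner quantity is the Bhattacharyya distance from $P$ to $Q$. In general, Jensen's inequality places it between that distance divided by $r_G$ and $\mathrm{KL}(P\|Q)/(2r_G)$. It thus measures the loss of fit per edge saved, as does the population threshold of Brouillard et al. (2020). No competitor is Markov, and $\mathcal P(G)$ is compact, so **$\Delta(P)>0$ for every $P$**.

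## 5 Continuous structure learning from finite samples

**Parameterization.** Node $j$ has a multinomial logistic model. Category $0$ has logit zero, and category $z\ge1$ has logit
$$
\sum_{S\subseteq V\setminus\{j\},\ |S|\le d}\ \ \sum_{y\in\{1,\dots,q-1\}^S}h_z^{S,y,j}\,\mathbb 1\{x_S=y\}.
$$
The terms with $S\subseteq A$ span all functions of $x_A$ when $|A|\le d$. Let $\mathbf H$ collect the coefficients, and let $\ell(\mathbf H)$ be the sum over nodes of the average cross-entropy loss. Let $W_{ij}(\mathbf H)$ be the sum of squares of the coefficients of node $j$ with $i\in S$.

**Regularization.** The quasi-MCP penalty is $p_{\lambda,\delta}(t)=\lambda(t-t^2/(2\delta))$ for $0\le t<\delta$, and $\lambda\delta/2$ for $t\ge\delta$. We choose a price $\rho>0$ per edge and always take
$$
0<\delta\le\Big(\frac{\rho}{16pq^{d+1}}\Big)^2,\qquad\lambda=\frac{2\rho}{\delta}.\tag{1}
$$

**The program.** Let $h$ be a smooth function that vanishes exactly on acyclic matrices. Consider
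$$
\min_{\mathbf H}\ s(\mathbf H)=\ell(\mathbf H)+\sum_{i\ne j}p_{\lambda,\delta}(W_{ij})
\quad\text{subject to}\quad h(W)=0,\quad\sum_j\sum_{|S|=d+1}\prod_{i\in S}W_{ij}=0.\tag{2}
$$
The second constraint bounds the in-degree by $d$, and is vacuous for $d=p-1$. For $q=2$ and $d=p-1$, (2) is the program of Deng and Aragam.

Let $G_\delta(\mathbf H)$ have the edges $i\to j$ with $W_{ij}\ge\delta$. The set of solutions is
$$
\mathcal O_n=\{G_\delta(\mathbf H):\ \mathbf H\text{ feasible},\ s(\mathbf H)\le\inf s+\rho/4\},
$$
where the infimum is over feasible points. The tolerance allows for an unattained infimum and for ties broken by noise. The threshold is needed because the penalty is quadratic in $\mathbf H$ near zero. For two independent fair bits, an exact minimizer can have $W=0$ only if the sample covariance is exactly zero.

**Recovering $\mathcal E_{\min}(P)$.** For $\alpha\in(0,1)$, put
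$$
\varepsilon_n=\frac2n\Big(q^{d+2}+(d+2)\log(p+1)+\log\frac8\alpha\Big).
$$

**Theorem 1.** *If $128(s_*+1)\varepsilon_n\le\rho\le\Delta(P)$, then with probability at least $1-\alpha$,*
$$\mathcal O_n=\mathcal E_{\min}(P).$$
*On this event, if the SMR assumption holds for some $G^*\in\mathbb D_d$, every solution is Markov equivalent to $G^*$.*

Since $s_*\le dp$, the choice $\rho=128(dp+1)\varepsilon_n$ needs no further knowledge of $P$. It succeeds as soon as
$$
n\ge\frac{C\,dp\,\big(q^{d+2}+d\log p+\log(1/\alpha)\big)}{\Delta(P)}.
$$

**Corollary 1.** *Let $P>0$ and $\rho\le\Delta(P)$, and replace $\ell$ by its expectation. The exact minimizers of (2) are precisely the parameters that represent $P$ on a DAG in $\mathcal E_{\min}(P)$.*

**High-dimensional recovery.** Fix a DAG $G^*$. Let $i\ne j$ and $S\subseteq V\setminus\{i,j\}$ with $|S|\le d$. Call $(i,j,S)$ *active* in either of two cases:

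- $i$ and $j$ are adjacent in $G^*$;
- they are nonadjacent, and on some path $i-k-j$ the node $k$ is a collider in $S$ or a non-collider outside $S$.

**Assumption 1.** $G^*$ is Markov for $P$, every node has at most $d$ neighbors in $G^*$, and every active triple satisfies
$$
-\log\mathbb E_P\sqrt{P(X_j\mid X_S)/P(X_j\mid X_i,X_S)}\ \ge\ \kappa>0.
$$

This is a quantitative form of adjacency and orientation faithfulness (Ramsey et al., 2006; Uhler et al., 2013). It asks nothing about longer paths. The inequality holds with $\kappa=t^2/8$ if the law of $(X_i,X_j,X_S)$ is at $\ell_1$ distance at least $t$ from its conditionally independent version.

**Theorem 2.** *Under Assumption 1, if $140d^3\varepsilon_n\le\rho\le\kappa/(d+1)$, then with probability at least $1-\alpha$,*
$$\mathcal O_n=\mathcal E_{\min}(P)=\mathcal M(G^*).$$

For fixed $q,d,\alpha$, this requires $n=O(\log p/\kappa)$. To see that the rate is optimal for $\kappa\le1/8$, take fair bits that are independent except for one unknown pair with correlation $\sqrt{8\kappa}$. These $\binom p2$ laws satisfy Assumption 1 and have divergence at most $8\kappa$ from the uniform law. Fano's inequality gives $n\ge c\log p/\kappa$ for large $p$.

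## 6 Minimax sample complexity

The linear dependence on $p$ in Theorem 1 cannot be removed by any method.

**Theorem 3.** *There are absolute constants $c,C,d_0,p_0$ with the following properties.*

*(a) Let $p\ge p_0$, $d\ge d_0$ and $0<\Delta\le c$. For every $n$ and every estimator $\widehat G$, there is a strictly positive law $P$ on $\{0,1\}^p$, faithful to a DAG in $\mathbb D_{d_0}$, with $\Delta(P)\ge\Delta$ and*
$$\Pr\big(\widehat G\in\mathcal E_{\min}(P)\big)\le2\exp(Cn\Delta-cp).$$

*(b) For all $p,q,d$ and $0<\Delta\le1$, there is an estimator that uses at most $Cq^{d+1}p/\Delta$ samples and returns a member of $\mathcal E_{\min}(P)$ with probability at least $2/3$ whenever $\Delta(P)\ge\Delta$.*

*Hence, for fixed $q$ and fixed $d\ge d_0$, the minimax sample complexity is $\Theta(p/\Delta)$.*

For (a), we arrange that the plausible graphs form an error-correcting code. Any two differ in $\Omega(p)$ places, so signals of size $\Delta/p$ add up to separation $\Delta$, while a sample reveals very little about the codeword. Part (b) uses fewer samples than a union bound over the $e^{\Theta(p\log p)}$ graphs would require. It recursively halves the topological order, so that each comparison involves only $e^{O(p)}$ candidates.

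## 7 Conclusion

The differentiable likelihood program recovers all sparsest DAGs of a general discrete distribution from finitely many samples. For fixed alphabet and in-degree, its rate is optimal under Assumption 1. Under separation alone, with $d\ge d_0$, it is within a factor $\log p$ of the minimax rate $p/\Delta$.

We do not know whether the program itself needs this logarithm. The estimator in Theorem 3(b) is combinatorial and takes exponential time. We have not optimized $d_0$ or the dependence on $q^d$. Finally, Theorems 1 and 2 concern near-global minimizers, and do not assert that a gradient method finds one.

## Appendix A: Preliminary Technical Results

Fix a DAG $G^*\in\mathbb D_d$ that is Markov for $P$. For a law $Q$, put
$$Z(Q)=\frac1n\sum_{a=1}^n\log\frac{P(X^{(a)})}{Q(X^{(a)})}.$$
Markov's inequality, applied to $e^{-nZ}$ and to $e^{-nZ/(2r_G)}$, gives
$$
\Pr\big(Z(Q)\le-t\big)\le e^{-nt}\quad\text{for all }Q,\tag{3}
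$$
$$
\Pr\big(Z(Q)\le r_Gt\big)\le e^{-nt/2}\quad\text{if }G\text{ is a competitor},\ Q\in\mathcal P(G),\ 0<t\le\Delta(P).\tag{4}
$$

Equivalent DAGs can have different parent sets at almost every node. We therefore compare graphs through an integer vector indexed by sets $T\subseteq V$, which is an affine version of the standard imset (Studený, 2005):
$$
u_G(T)=\#\{j:\mathrm{PA}(j)\cup\{j\}=T\}-\#\{j:\mathrm{PA}(j)=T\},\qquad\operatorname{dist}(G)=\|u_G-u_{G^*}\|_1.
$$
Let $\widehat{\mathrm{Ent}}(T)$ be the empirical entropy of $X_T$. Let $D_T$ be the KL divergence of the empirical law of $X_T$ from its true law. The least average negative log-likelihood over $\mathcal P(G)$ and its penalized version are
$$
\widehat L(G)=\sum_Tu_G(T)\widehat{\mathrm{Ent}}(T),\qquad\Lambda(G)=\widehat L(G)+\rho s_G.
$$

**Lemma 1.** *(a) Every feasible $\mathbf H$ satisfies $s(\mathbf H)\ge\Lambda(G_\delta(\mathbf H))-\rho/16$.*

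*(b) Let $G^*\in\mathcal E_{\min}(P)$. Suppose that $|\Lambda(G)-\Lambda(G^*)|\le\rho/16$ on $\mathcal E_{\min}(P)$, and that $\Lambda(G)-\Lambda(G^*)\ge\rho/2$ on the rest of $\mathbb D_d$. Then $\mathcal O_n=\mathcal E_{\min}(P)$.*

**Lemma 2.** *With probability at least $1-\alpha/4$, we have $D_T\le\varepsilon_n$ for all $|T|\le d+2$, and every $G\in\mathbb D_{d+1}$ satisfies*
$$
|\widehat L(G)-\widehat L(G^*)-Z(P_G)|\le\operatorname{dist}(G)\,\varepsilon_n,\tag{5}
$$
$$
\widehat L(G)-\widehat L(G^*)\ge-2\operatorname{dist}(G)\,\varepsilon_n.\tag{6}
$$

For $G\in\mathbb D_d$, fix a topological order. Call $j$ *flagged* if $(i,j,\mathrm{PA}_G(j))$ is active for some earlier non-parent $i$. Let $f$ be the number of flagged nodes. Let $e_+$ count the adjacencies of $G$ absent from $G^*$, and $e_-$ those of $G^*$ absent from $G$.

**Lemma 3.** *If every node has at most $d$ neighbors in $G^*$, then*
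$$e_-\le df,\qquad\operatorname{dist}(G)\le16d^3f+34d^3e_+.$$
*If $f=e_+=0$, then $G\in\mathcal M(G^*)$. If $G\in\mathcal M(G^*)$, then $\operatorname{dist}(G)=0$.*

**Lemma 4.** *Let $K=q^{d+1}\le n$, $|S|\le d$ and $j\notin S$. From the counts $N(\cdot)$ in $n$ samples, form the add-one estimate*
$$\widehat Q(x_j\mid x_S)=\frac{N(x_j,x_S)+1}{N(x_S)+q}.$$
*The sum of $\log\big(P(X_j\mid X_S)/\widehat Q(X_j\mid X_S)\big)$ over $n$ fresh samples has $L^2$ norm at most $CK$.*

## Appendix B: Proofs

### B.1 Proof of Lemma 1

(a) A feasible $\mathbf H$ has at most $q^{d+1}$ nonzero coefficients per node. At each node $j$, set to zero every coefficient that involves some $i$ with $W_{ij}<\delta$. Each of these has absolute value below $\sqrt\delta$. The partial derivatives of the loss lie in $[-1,1]$, so the loss changes by at most $pq^{d+1}\sqrt\delta\le\rho/16$. The new parameters define a law in $\mathcal P(G_\delta(\mathbf H))$. Each edge of $G_\delta(\mathbf H)$ contributes $\rho$ to the original penalty, which proves (a).

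(b) Positive kernels approximate the empirical conditionals, and an edge costs at most $\rho$. So the infimum of $s$ over parameters supported on a given $G\in\mathbb D_d$ is at most $\Lambda(G)$. With (a), this gives
$$\Lambda(G^*)-\rho/8\le\inf s\le\Lambda(G^*).$$
If $s(\mathbf H)\le\inf s+\rho/4$, then $\Lambda(G_\delta(\mathbf H))\le\Lambda(G^*)+5\rho/16$. Hence $\mathcal O_n\subseteq\mathcal E_{\min}(P)$.

Conversely, each $G\in\mathcal E_{\min}(P)$ supports some $\mathbf H$ with $s(\mathbf H)\le\Lambda(G^*)+\rho/8\le\inf s+\rho/4$. Then $G_\delta(\mathbf H)$ is a subgraph of $G$ that lies in $\mathcal E_{\min}(P)$. It has $s_*$ edges, so it equals $G$. ∎

### B.2 Proof of Lemma 2

Agrawal (2020) proved that the divergence $D$ of an empirical law on $k$ points from the true law satisfies $\mathbb Ee^{tD}\le(1-t/n)^{-(k-1)}$ for $0\le t<n$. There are at most $N=(p+1)^{d+2}$ sets with $|T|\le d+2$. Taking $t=n/2$ gives
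$$\Pr(D_T>\varepsilon_n)\le2^{q^{d+2}}e^{-n\varepsilon_n/2}\le\alpha/(8N).$$

We have $\widehat{\mathrm{Ent}}(T)=-\frac1n\sum_a\log P(X_T^{(a)})-D_T$. On the support of $P$, we also have $\log P_G(x)=\sum_Tu_G(T)\log P(x_T)$. Since $P_{G^*}=P$,
$$\widehat L(G)-\widehat L(G^*)=Z(P_G)-\sum_T(u_G-u_{G^*})(T)\,D_T.$$
This proves (5).

The variable $Z(P_G)$ depends on $G$ only through $u_G$, and vanishes if $\operatorname{dist}(G)=0$. At most $(2N)^m$ integer vectors on $N$ coordinates have $\ell_1$ norm $m$. By (3), the probability that $Z(P_G)<-\operatorname{dist}(G)\varepsilon_n$ for some $G$ is at most
$$\sum_{m\ge1}\big(2Ne^{-n\varepsilon_n}\big)^m\le\alpha/8.$$
Outside this event, (5) implies (6). ∎

### B.3 Proof of Lemma 3

The later endpoint of a missing adjacency is flagged, so $e_-\le df$. Let $A_0$ consist of the flagged nodes and the endpoints of the extra adjacencies. Then $|A_0|\le f+2e_+$.

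Suppose $T\cap A_0=\emptyset$. The two graphs induce the same skeleton on $T$. Consider an unshielded path $i-k-j$ in $T$, with $i$ before $j$ in the order of $G$. The node $k$ is a non-collider in $G$ exactly when $k\in\mathrm{PA}_G(j)$. If its status differed in $G^*$, then $j$ would be flagged. So the graphs also induce the same v-structures on $T$. Taking $T=V$ shows that $f=e_+=0$ implies $G\in\mathcal M(G^*)$.

For $T\ne\emptyset$, let $c_G(T)=\sum_{T'\supseteq T}u_G(T')$. This is the characteristic imset of Hemmecke et al. (2012). It equals $1$ if some $j\in T$ has all other members of $T$ as parents, and $0$ otherwise.

It depends only on the skeleton and v-structures induced on $T$. Indeed, suppose such a $j$ exists in one graph, and let $k$ be the last node of $T$ in the other. If $k$ were nonadjacent to some $i\in T\setminus\{k\}$, both graphs would contain $i\to j\leftarrow k$, contradicting the choice of $k$. Since $\sum_Tu_G(T)=0$, Möbius inversion now shows that equivalent DAGs have the same $u_G$.

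Let $A$ be the set of nodes within distance two of $A_0$ in the skeleton of $G^*$. Then $|A|\le(1+d^2)|A_0|$. If $c_G(T)\ne c_{G^*}(T)$, then $T$ meets $A_0$ and is spanned by a star in one of the two graphs. From any node of $T$, follow this star until it first reaches $A_0$. This takes at most two steps and uses no extra adjacency. Thus $T\subseteq A$.

By Möbius inversion, $u_G(T)=u_{G^*}(T)$ whenever $T\not\subseteq A$. Counting the nodes of $A$ and their children gives
$$\sum_{\emptyset\ne T\subseteq A}|u_G(T)|\le(d+1)|A|+e_+,\qquad\sum_{\emptyset\ne T\subseteq A}|u_{G^*}(T)|\le(d+1)|A|.$$
Both vectors sum to zero, so including $T=\emptyset$ at most doubles their distance. Hence
$$\operatorname{dist}(G)\le4(d+1)|A|+2e_+\le16d^3(f+2e_+)+2e_+.\qquad∎$$

### B.4 Proof of Lemma 4

Let $\pi$ be the law of $(X_j,X_S)$, on $k\le K$ cells with counts $N_y$. Put $\hat\pi_y=(N_y+1)/(n+k)$ and $\mu_y=n\pi_y$. Then $\widehat Q$ is the conditional law under $\hat\pi$. With
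$$R=\sum_y\frac{(N_y+1-\mu_y)^2}{N_y+1},$$
direct expansion gives $\chi^2(\pi\|\hat\pi)=(n+k)(R+n-k)/n^2-1\le2R/n$.

Each term of $R$ has $L^2$ norm at most $C$. If $\mu_y<1$, the term is at most $N_y+1$. If $\mu_y\ge1$, use Cauchy–Schwarz with the binomial bounds $\mathbb E(N_y+1-\mu_y)^8\le C\mu_y^4$ and $\mathbb E(N_y+1)^{-4}\le24\mu_y^{-4}$. Therefore $\|n\chi^2\|_{L^2}\le CK$.

Given $\hat\pi$, the variable $\log(\pi/\hat\pi)$ at a fresh sample has mean in $[0,\chi^2]$. Its second moment is at most $\chi^2$, because $t\log^2t\le(t-1)^2$. Its sum over $n$ fresh samples thus has $L^2$ norm at most $\|n\chi^2\|_{L^2}+(n\mathbb E\chi^2)^{1/2}\le CK$. The same holds for the marginals on $S$, since marginalization decreases $\chi^2$. Subtract the two sums. ∎

### B.5 Proof of Theorem 1

Take $G^*\in\mathcal E_{\min}(P)$. Nodes that have no parents in either graph cancel in $u_G-u_{G^*}$, so $\operatorname{dist}(G)\le4(s_G+s_*)$.

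There are at most $p^{2s_*}$ competitors. By (4), all of them satisfy $Z(P_G)>r_G\rho$, except with probability at most $p^{2s_*}e^{-n\rho/2}\le\alpha/8$. Work on this event and that of Lemma 2. There are three cases.

- If $G\in\mathcal E_{\min}(P)$, then $Z(P_G)=0$. By (5), $|\Lambda(G)-\Lambda(G^*)|\le8s_*\varepsilon_n\le\rho/16$.
- If $G$ is a competitor, (5) gives $\Lambda(G)-\Lambda(G^*)\ge r_G\rho-8s_*\varepsilon_n-(r_G-1)\rho\ge15\rho/16$.
- If $s_G=s_*+t$ with $t\ge1$, (6) gives $\Lambda(G)-\Lambda(G^*)\ge t\rho-8(2s_*+t)\varepsilon_n\ge7\rho/8$.

Lemma 1(b) completes the proof. ∎

### B.6 Proof of Corollary 1

Let $v=\mathrm{Ent}(P)+\rho s_*$. In the population,
$$\Lambda(G)=v+\mathrm{KL}(P\|P_G)+\rho(s_G-s_*).$$
This is at least $v+\rho$ outside $\mathcal E_{\min}(P)$, since competitors have $\mathrm{KL}(P\|P_G)\ge2r_G\rho$.

By positivity, each sparsest DAG carries finite parameters representing $P$, and these have score at most $v$. Conversely, suppose $s(\mathbf H)\le v$. The proof of Lemma 1(a) applies to the expected loss, so $G_\delta(\mathbf H)\in\mathcal E_{\min}(P)$. The penalty is then at least $\rho s_*$, and the loss is at least $\mathrm{Ent}(P)$. Both must be equalities. So $s(\mathbf H)=v$, the parameters represent $P$, and no weight lies in $(0,\delta)$. ∎

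### B.7 Proof of Theorem 2

Under Assumption 1, a Markov DAG in $\mathbb D_d$ has no flagged node. By Lemma 3 it has $s_{G^*}+e_+$ edges, and it is equivalent to $G^*$ if $e_+=0$. Hence $\mathcal E_{\min}(P)=\mathcal M(G^*)$, and $\Lambda$ is constant on this set.

Consider an active triple. As in (4), the sample mean of $\log\big(P(X_j\mid X_i,X_S)/P(X_j\mid X_S)\big)$ exceeds $\kappa$, except with probability $e^{-n\kappa/2}$. There are at most $(p+1)^{d+2}$ triples, so this holds for all of them except with probability $\alpha/8$. Work on this event and that of Lemma 2. Adding $i$ to the parent set $S$ of $j$ then lowers $\widehat L$ by
$$
\widehat{\mathrm{Ent}}(S\cup\{i\})+\widehat{\mathrm{Ent}}(S\cup\{j\})-\widehat{\mathrm{Ent}}(S)-\widehat{\mathrm{Ent}}(S\cup\{i,j\})\ge\kappa-2\varepsilon_n.
$$

Let $G\in\mathbb D_d\setminus\mathcal M(G^*)$, so that $f+e_+\ge1$. Give each flagged node one new parent that causes its flag. The result $G'$ lies in $\mathbb D_{d+1}$, and
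$$\operatorname{dist}(G')\le\operatorname{dist}(G)+4f\le34d^3(f+e_+).$$
Apply (6) to $G'$, and use $e_-\le df$ and $\kappa\ge(d+1)\rho$:
$$
\begin{aligned}
\Lambda(G)-\Lambda(G^*)&\ge f(\kappa-2\varepsilon_n)-68d^3(f+e_+)\varepsilon_n+\rho(e_+-df)\\
&\ge(f+e_+)(\rho-70d^3\varepsilon_n)\ \ge\ \rho/2.
\end{aligned}
$$
Lemma 1(b) completes the proof. ∎

### B.8 Proof of Theorem 3(a)

Steps 1 and 2 use the conflict graph of Feige et al. (1996) and Karp's (1972) reduction from vertex cover to feedback arc set. Feedback arc sets also underlie the computational lower bound of Chickering et al. (2004).

**Step 1: A code.** We use the following result of Gallager (1963). There is $\zeta>0$ such that, for every large multiple $m$ of $6$, some binary $(m/2)\times m$ matrix has row weights $6$, column weights $3$, and a null space of minimum distance at least $6\zeta m$.

Form a graph $\Gamma$ with one vertex for each pair consisting of a row and an even-weight assignment to its six coordinates. Join two vertices if they disagree on a coordinate. Then $\Gamma$ has $16m$ vertices and bounded degree. Its maximum independent sets have size $m/2$ and correspond to the codewords. Their family $\mathcal I$ satisfies
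$$|\mathcal I|\ge2^{m/2},\qquad|J\setminus I|\ge\zeta m\quad\text{for distinct }I,J\in\mathcal I.$$

**Step 2: Gadgets.** A *gadget* $T$ consists of a head and two or three inputs. Under its law $\mu_T$, the inputs are independent fair bits and the head is their product. A DAG *respects* $T$ if its induced subgraph on $T$ is Markov for $\mu_T$. This has two consequences.

- Each input is adjacent to the head, because the two are dependent given any subset of the other inputs.
- The last node of $T$ is adjacent to all the others, because any two nodes of $T$ are dependent given the rest.

For each vertex $v$ of $\Gamma$, create nodes $v^-,v^\circ,v^+$ and a *soft* gadget with inputs $v^-,v^\circ$ and head $v^+$. For each pair $(i,j)$ of the form $(v^\circ,v^+)$, or $(v^+,u^-)$ with $u$ adjacent to $v$, create a *hard* gadget. Its head is $j$, and its inputs are $i$ and two fresh nodes. Let $E_0$ be the set of all unordered input–head pairs.

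For $I\in\mathcal I$, define $F_I$ by directing each pair of $E_0$ toward its head, with one exception. For $v\notin I$, use $v^+\to v^-$ instead, and add $v^\circ\to v^-$. This graph respects every gadget. It is acyclic, with topological order
$$
\text{fresh nodes};\quad(v^\circ,v^+)_{v\notin I};\quad(u^\circ,u^-)_{u\in I};\quad(u^+)_{u\in I};\quad(v^-)_{v\notin I}.\tag{7}
$$

*Claim. The sparsest DAGs that respect all gadgets are exactly the $F_I$.*

Fix a topological order of a DAG that respects all gadgets. Let $U$ be the set of $v$ whose soft gadget does not end with its head. Let $U'$ be the set of hard gadgets that do not end with their heads. The resulting input–input adjacencies are distinct and lie outside $E_0$, so the DAG has at least $|E_0|+|U|+2|U'|$ edges.

For an edge $uv$ of $\Gamma$, the relations $v^-<v^+<u^-<u^+<v^-$ cannot all hold. So $U$, together with at most one vertex for each member of $U'$, is a vertex cover. Hence $|U|+|U'|\ge16m-m/2$, and the DAG has at least $|E_0|+31m/2$ edges. Each $F_I$ attains this bound.

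In the case of equality, $U'=\emptyset$, the complement $I$ of $U$ lies in $\mathcal I$, and the skeleton is that of $F_I$. Each $v\in U$ has a neighbor $u\in I$, which forces $v^\circ<v^+<u^-<u^+<v^-$. This determines the remaining directions and proves the claim.

**Step 3: Binary distributions.** Color the gadgets with a bounded number of colors, so that gadgets of the same color are disjoint. Choose an absolute constant $k$ large enough to label the colors, and one further symbol $\star$, by distinct vectors in $\{0,1\}^k$ of weight at least two.

Add $k$ *selector* nodes, whose joint value we call $\sigma$. Take $m$ as large as $p$ permits, and pad with nodes that lie in no gadget. Then $m\ge cp$. Let $V_0$ be the set of non-selector nodes.

For $\eta,\omega\in(0,1/2]$ to be chosen, define $P_I$ as follows.

- With probability $1-\eta$, $\sigma$ is uniform on $\{0,e_1,\dots,e_k\}$, where the $e_l$ are the unit vectors. The variables in $V_0$ are then i.i.d. Bernoulli, with mean $1/4$ if $\sigma=0$ and $3/4$ otherwise.
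- With probability $\eta$, $\sigma$ is uniform on the labels. Given a color, the gadgets of that color independently follow their laws $\mu_T$. Given $\star$, we set $X_{v^\circ}=X_{v^-}\sim\mathrm{Bernoulli}(\omega)$ independently for $v\notin I$. In both cases all other variables in $V_0$ are zero.

The *cone* over a DAG on $V_0$ adds a complete DAG on the selectors and all edges from selectors to $V_0$. Let $G_I$ be the cone over $F_I$. It is Markov for $P_I$, and its number of edges $s_0$ does not depend on $I$. Let $M$ be an absolute constant such that each node shares a gadget with at most $M-k$ others. Then $G_I\in\mathbb D_M$, and we set $d_0=M$.

**Step 4: Witnesses.** Let $\{j\},S,R$ be disjoint. Call $R$ a *witness* for $(j,S)$ if there are two values of $X_{S\cup R}$ that agree on $S$, each have $P_I$-probability at least $c_1$, and give conditional probabilities of $X_j=1$ differing by at least $c_1$.

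Any kernel $Q_j(x_j\mid x_S)$ then errs by at least $c_1/2$ at one of these values. The affinity $\sum\sqrt{\pi\pi'}$ of two laws at total variation distance $t$ is at most $1-t^2/2$. Therefore
$$
\mathbb E_{P_I}\sqrt{Y_j}\le1-c_1^3/8,\qquad\text{where }Y_j=\frac{Q_j(X_j\mid X_S)}{P_I(X_j\mid X_{S\cup R})}.\tag{8}
$$

For small absolute constants $\eta$ and $c_1$, the following hold whenever $|S|\le2M$.

**(W1)** If $S$ omits some selector, then every single node $i\notin S\cup\{j\}$ is a witness.

**(W2)** Suppose $S$ contains all selectors and $R\cup\{j\}\subseteq T$ for a gadget $T$. If $X_j$ and $X_R$ are dependent given $X_{S\cap T}$ under $\mu_T$, then $R$ is a witness.

For (W1), first take $\eta=0$ and condition on $X_S=0$. The possible values of $\sigma$ are $0$ and the $e_l$ with selector $l\notin S$. Each occurs jointly with $X_S=0$ with probability at least $4^{-2M}/(k+1)$. Write $w_0,w_l$ for their conditional probabilities. The conditional covariance of $X_i$ and $X_j$ is
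$$w_0(1-w_0)/4,\qquad w_0w_l/2,\qquad\text{or}\qquad-w_lw_{l'},$$
according as zero, one or two of the nodes are selectors. It is bounded away from zero, and stays so for a small absolute $\eta>0$. This gives (W1).

For (W2), condition on the color of $T$ and on the most likely value of the remaining variables of $S\setminus T$. This event has probability at least an absolute constant, and on it $X_T\sim\mu_T$. There are only two gadget laws, so a small absolute $c_1$ suffices.

**Step 5: Classifying the sparse DAGs.** Let $G$ be any DAG on $V$, with no bound on its in-degree, and fix a topological order. Classify its nodes as follows.

- A node is *heavy* if it has more than $M$ parents (for a node of $V_0$) or more than $2M$ parents (for a selector).
- A node $j$ that is not heavy is *bad* if some set of earlier nodes is a witness for $(j,\mathrm{PA}(j))$.
- All other nodes are *good*.

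Let $b$ and $t$ count the bad and heavy nodes. By (W1), the parents of a good node include either all selectors or all earlier nodes.

Define a DAG $F$ on $V_0$ in the inherited order. A good node keeps its parents in $V_0$. Any other node takes as parents all earlier nodes with which it shares a gadget. Then $F$ respects every gadget $T$. Indeed, a node of $T$ either has all earlier nodes of $T$ as parents, or is good and has all selectors as parents. In the second case (W2) gives the required conditional independence. By Step 2, the cone over $F$ has at least $s_0$ edges.

Charge each edge of this cone to one endpoint. An edge between a selector and a non-good node of $V_0$ is charged to the latter. Every other edge is charged to its later endpoint in the order of $G$. Then:

- A good node is charged at most its in-degree in $G$.
- A non-good node of $V_0$ is charged at most $M$.
- A non-good selector is charged at most $(k-1)+(M+1)\le2M$. This is because an earlier good node of $V_0$ has all its predecessors as parents, and so lies in the first $M+1$ positions.

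Summing the charges gives
$$s_0\le s_G+2Mb-t.\tag{9}$$
A Markov DAG has $b=0$, so $s_*=s_0$.

Now suppose $s_G\le s_0$ and $b=0$. Then $t=0$, and $F=F_J$ for some $J\in\mathcal I$. The nodes up to the last selector form a complete subgraph, with no incoming edges from outside, in both $G$ and $G_J$. All later nodes have the same parents in both graphs. Hence $G\in\mathcal M(G_J)$.

**Step 6: Separation.** Let $s_G\le s_0$, $G\notin\mathcal M(G_I)$ and $Q\in\mathcal P(G)$. Put $r=s_0-s_G+1$ and $g(\theta)=\mathbb E_{P_I}(Q/P_I)^\theta$.

*Case $b\ge1$.* By (9), $r\le3Mb$. Choose a set $B$ of $\min(b,r)$ bad nodes, each with a witness $R_j$ of earlier nodes. Replacing their kernels in $Q$ by $P_I(x_j\mid x_{\mathrm{PA}(j)\cup R_j})$ gives a probability law $Q'$ with
$$Q/P_I=(Q'/P_I)\prod_{j\in B}Y_j.$$
Since $\frac12+\frac{|B|}{2r}\le1$, Hölder's inequality and (8) give
$$
g\Big(\frac1{4r}\Big)\le\Big(\mathbb E(Q'/P_I)^{1/(2r)}\Big)^{1/2}\prod_{j\in B}\big(\mathbb E\sqrt{Y_j}\big)^{1/(2r)}\le(1-c_1^3/8)^{1/(6M)}.
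$$
The function $g$ is convex and $g(1)\le1$, so $1-g(\frac1{2r})\ge\frac23\big(1-g(\frac1{4r})\big)$. Thus $-\log g(\frac1{2r})$ is at least an absolute constant $c_2>0$.

*Case $b=0$.* Here $r=1$ and $Q\in\mathcal P(G_J)$ for some $J\ne I$. Condition on $\sigma=\star$ and use the order (7) for $F_J$. Fix $u\in J\setminus I$ and the values of all nodes before $u^\circ$. Under $Q$, the variables $X_{u^\circ}$ and $X_{u^-}$ are independent, with some means $a,a'$. Under $P_I$, they are equal and have mean $\omega$. The affinity of these two conditional laws is
$$\sqrt{\omega aa'}+\sqrt{(1-\omega)(1-a)(1-a')}\le\sqrt{1-\omega}.$$
Summing out the variables from last to first bounds the affinity given $\star$ by $(1-\omega)^{\zeta m/2}$.

Let $\pi_\star=P_I(\sigma=\star)$, which is bounded below by an absolute constant. Cauchy–Schwarz over the values of $\sigma$ gives
$$g(1/2)^2\le1-\pi_\star\big(1-(1-\omega)^{\zeta m}\big).$$
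If $\omega m\le1$, it follows that $-\log g(1/2)\ge\pi_\star\zeta\omega m/4$.

Set $\omega=8\Delta/(\pi_\star\zeta m)$. For $\Delta$ below an absolute constant, we have $\omega m\le1$ and $2\Delta\le c_2$. The two cases together show that $\mathcal E_{\min}(P_I)\subseteq\mathcal M(G_I)$ and $\Delta(P_I)\ge2\Delta$, for every $d\ge d_0$.

**Step 7: Indistinguishability.** Define $P_\emptyset$ as in Step 3 with $I=\emptyset$. Pointwise,
$$P_I\le(1-\omega)^{-m/2}P_\emptyset\le e^{\omega m}P_\emptyset.$$
The classes $\mathcal M(G_I)$ are disjoint, because their skeletons differ. Hence
$$\sum_{I\in\mathcal I}P_I^{\otimes n}\big(\widehat G\in\mathcal M(G_I)\big)\le e^{n\omega m}.$$
For some $I$, the success probability is therefore at most $2^{-m/2}e^{n\omega m}\le\exp(Cn\Delta-cp)$.

Finally, Lebesgue-almost every choice of binary kernels on a DAG gives a faithful law (Meek, 1995). So $P_I$ is a limit of strictly positive laws faithful to $G_I$. For each of the finitely many competitors, $\max_{Q\in\mathcal P(G)}\sum_xP(x)^{1-\theta}Q(x)^\theta$ is continuous in $P$, where $\theta=1/(2r_G)$. A close enough approximation thus has the same $\mathcal E_{\min}$, separation at least $\Delta$, and success probability at most $2\exp(Cn\Delta-cp)$. ∎

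### B.9 Proof of Theorem 3(b)

The recursion follows the halving scheme of Gurevich and Shelah (1987), which was designed to save memory. Here it saves samples.

**The estimator.** Let $K=q^{d+1}$ and $L=\lceil\log_2p\rceil$, and let $A$ be a large absolute constant. For $0\le l\le L$, put
$$
m_l=\lceil p2^{-l}\rceil\le2p2^{-l},\qquad x_l=Kp2^{-l/3}\ge Kp^{2/3}/2,\qquad n_l=\lceil Ax_l/\Delta\rceil.
$$
Level $l$ uses two fresh batches of $n_l$ samples each. The total number of samples is $O(Kp/\Delta)$.

For disjoint $U,B\subseteq V$, a *block* on $(U,B)$ gives each node of $B$ at most $d$ parents in $U\cup B$, without creating a cycle. For $l=L,\dots,0$, we select a block $F_l(U,B)$ for every pair with $|B|\le m_l$. At level $L$, all blocks are candidates. At a level $l<L$, the candidates are
$$
F_{l+1}(U,B')\cup F_{l+1}(U\cup B',B\setminus B'),\qquad B'\subseteq B,\quad|B'|=\lceil|B|/2\rceil.
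$$
For each candidate, fit add-one kernels on the first batch. Its score is the average negative log-likelihood of these kernels on the second batch, plus $\Delta$ times its number of edges. Select a candidate of least score. The output is $F_0(\emptyset,V)$.

**Analysis.** Fix $G^*\in\mathcal E_{\min}(P)$ and a topological order. Repeatedly halving this order gives at most $2^l$ *relevant* pairs $(U,B)$ at level $l$. In each, $B$ is an interval and $U$ is the set of nodes before it.

For a block $F$ on a relevant pair, let $G^*[F]\in\mathbb D_d$ be $G^*$ with the parent sets in $B$ replaced by those of $F$. Call $F$ *correct* if $G^*[F]\in\mathcal E_{\min}(P)$. This holds exactly when two conditions are met:

- $F$ has as many edges as $G^*$ has into $B$;
- given its parents, each node of $B$ is independent of the set consisting of $U$ and its predecessors in a topological order of $F$.

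So the union of correct blocks on the two halves of $B$ is correct.

Condition on the samples of the deeper levels, and suppose that all relevant selections there were correct. For a relevant pair at level $l$, the candidate list is then fixed and contains a correct block $F^0$. This is also true at level $L$.

For a candidate $F$, let $Q_F\in\mathcal P(G^*[F])$ use the fitted kernels in $B$ and the true kernels elsewhere. Up to a term common to all candidates, the score of $F$ is
$$Z(Q_F)+\Delta\,(s_{G^*[F]}-s_*),\tag{10}$$
where $Z$ is computed on the second batch.

By Lemma 4 and the triangle inequality, $\|n_lZ(Q_{F^0})\|_{L^2}\le Cm_lK$. So (10) is below $\Delta/2$ for $F^0$, except with probability at most
$$C\Big(\frac{m_lK}{n_l\Delta}\Big)^2\le CA^{-2}2^{-4l/3}.$$

For an incorrect $F$, condition also on the first batch. Apply (3) if $s_{G^*[F]}>s_*$, and (4) otherwise. In both cases (10) exceeds $\Delta/2$, except with probability at most $e^{-n_l\Delta/2}\le e^{-Ax_l/2}$.

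The number of candidates over all relevant pairs at level $l$ is at most $2^l\max\{2^{m_l},(p+1)^d\}\le e^{Cx_l}$. The probability that any relevant selection is incorrect is therefore at most
$$\sum_{l=0}^L\Big(CA^{-2}2^{-l/3}+e^{-(A/2-C)x_l}\Big).$$
Since $x_l\ge Kp^{2/3}/2$, this is below $1/3$ for a large absolute $A$. Outside that event, the output lies in $\mathcal E_{\min}(P)$. ∎
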